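# A short proof of the Potts–Tasche error estimates for the ESPRIT algorithm

Claude

*Autonomous unpublished manuscript*

Let $z_1,\ldots,z_M$ be distinct nodes with $0<|z_j|\le 1$, and let $N$ noisy samples of $h(k)=c_1z_1^k+\ldots+c_Mz_M^k$ $(c_j\ne0)$ be given. Potts and Tasche bounded the error of each node computed by ESPRIT in terms of an eigenvalue condition number and the errors of the signal space and of a prediction vector. We give a short, self-contained proof of this estimate and of the accompanying bounds. The main step is a single polynomial identity, evaluated at the exact nodes. For a window length $L\ge M$ with $N-L>M$ and sufficiently small noise, we obtain the node estimate as a true inequality, whereas the original argument gives it to first order. The original estimate of the signal space has two readings. For small noise, we prove the one used in its proof without further oversampling, and the other for $N-L\ge M\lceil 3M\ln(5M)\rceil$.

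*Key words and phrases:* ESPRIT algorithm, exponential sum, Hankel matrix, projected companion matrix, minimum norm polynomial, error estimates.

AMS *Subject Classifications:* 65F15, 65F20, 65F35, 94A12.

## 1 Introduction

In the *frequency analysis problem* one seeks the distinct nodes $z_j$, $0<|z_j|\le1$, of an exponential sum

$$h(k):=\sum_{j=1}^M c_j\,z_j^k\qquad(|c_j|\ge\rho>0)\tag{1.1}$$

from noisy samples $\tilde h_k:=h(k)+e_k$ $(k=0,\ldots,N-1)$. The ESPRIT algorithm [10] computes approximate nodes $\tilde z_j$ from a truncated singular value decomposition (SVD) of the $L\times(n+1)$ Hankel matrix of the samples, where $n:=N-L$. We assume that $L\ge M$ and $n>M$.

Building on work of Bazán [2, 3], Potts and Tasche [9, Theorems 5.1, 5.2 and 5.4] gave the following estimates for small noise:

$$|z_j-\tilde z_j|\le\kappa_j\,\big(\|P-\tilde P\|+\|q-\tilde q\|\big),\tag{1.2}$$

$$\kappa_j\le\Big(1+\frac{M+\|q\|^2-\|p\|^2-\mu}{(M-1)\,\delta_j^2}\Big)^{(M-1)/2},\tag{1.3}$$

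$$\|P-\tilde P\|\le\frac{2}{\sigma}\,\|E_0\|.\tag{1.4}$$

Here $P$ projects onto the signal space, $p$ is the first column of $P$, and $q$ is the minimum norm prediction vector. A tilde marks the noisy counterpart. Further, $\kappa_j$ is the condition number of $z_j$ as an eigenvalue of the projected companion matrix, $\mu:=\sum_k|z_k|^2$, and $\delta_j:=\min_{k\ne j}|z_j-z_k|$. The Hankel matrices of the exact samples and of the errors are $H$ and $E$, and $H_0$, $E_0$ omit their last columns. The number $\sigma$ is the smallest positive singular value of $H_0$, for which [9] also gives a lower bound.

The proof in [9] passes between several matrix representations of ESPRIT. It uses first-order eigenvalue perturbation theory, a computation with the difference of two projected companion matrices, Bazán's singular value formulas [2], and a theorem of Smith [11]. We know of no other proof of these estimates. Different bounds were given in [1] for nodes in the unit disk and in [6, 8] for nodes on the unit circle. The recent argument of Huang and Liu [6] is short and has an explicit noise threshold. It bounds the matching distance through singular values of Vandermonde matrices, and does not give the nodewise estimates (1.2) and (1.3).

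Our proof cites none of these results. We read vectors as polynomials. A computed eigenpair $(\zeta,y)$ then satisfies

$$(z-\zeta)\,y(z)=\lambda\,\big(z^n+\tilde q(z)\big)+g(z),$$

where $g$ is orthogonal to the computed signal space, and (1.2) comes from putting $z=z_j$. One matrix identity identifies the ESPRIT nodes and gives (1.4). It also bounds $\|q-\tilde q\|$, which is not estimated in [9]. Finally, (1.3) follows by forward substitution in a triangular system.

Three points in the statements of [9] have to be made precise.

1. Estimate (1.2) is derived there to first order only. We prove it as written for $\|E\|\le\varepsilon_0\sigma$, where $\varepsilon_0>0$ depends only on $n$ and the nodes. As in [9], the threshold is not explicit.
2. Theorem 5.4 of [9] introduces the smallest positive singular value $\sigma_+$ of $H$, but then asserts and uses that it equals $\sigma$. The two numbers differ (Example 6.1). We prove (1.4) with $\sigma$ whenever $\|E\|\le\sigma/4$. We also prove it with $\sigma_+$ when $\|E\|\le\sigma_+/12$ and $n\ge M\lceil3M\ln(5M)\rceil$. The last condition is our explicit form of the hypothesis $2M\ll N$ of [9], and we do not claim that it is the weakest possible.
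3. We require the whole matrix $E$ to be small, as in [9, Section 3]. Smallness of $E_0$ alone is not enough (Example 6.2).

Section 2 treats the exact signal space and proves (1.3). Section 3 describes the algorithm. Sections 4 and 5 prove (1.4) and (1.2), respectively. Section 6 contains the two examples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $G^\dagger$ for the pseudoinverse of $G$, and $\sigma_k(G)$ for its $k$th largest singular value. A vector $f=(f_k)_{k=0}^{m-1}\in\mathbb C^m$ is identified with the polynomial $\sum_kf_kz^k$. Thus $\mathbb C^n\subset\mathbb C^{n+1}$ and $\|zf\|=\|f\|$. Beyond elementary linear algebra, we use the following textbook facts [5, 12].

- **(F1)** We have $|\sigma_k(G)-\sigma_k(G')|\le\|G-G'\|$. The SVD truncated after $M$ terms is a best approximation of rank at most $M$.
- **(F2)** Orthogonal projections of equal rank satisfy $\|P-\tilde P\|=\|\tilde P(I-P)\|$. This number is the sine of the largest canonical angle between their ranges.
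- **(F3)** Eigenvalues depend continuously on the matrix. The products $GG'$ and $G'G$ have the same nonzero eigenvalues, with multiplicities.

## 2 Vandermonde matrices and the signal space

In this section $n\ge M$ is arbitrary. The Vandermonde matrix $V_n:=(z_j^k)_{k=0,\,j=1}^{n-1,\,M}$ has rank $M$. The vectors $v_j:=(\bar z_j^{\,k})_{k=0}^{n-1}$ satisfy

$$v_j^*f=f(z_j)\qquad(f\in\mathbb C^n).$$

They span the *signal space* $\mathcal S$, so $\mathcal S^\perp$ consists of the polynomials in $\mathbb C^n$ that vanish at all nodes. The $j$th column $\ell_j$ of $(V_n^{\mathrm T})^\dagger$ is the polynomial in $\mathcal S$ with value $1$ at $z_j$ and $0$ at the other nodes. The orthogonal projection onto $\mathcal S$ is therefore $Pf=\sum_jf(z_j)\,\ell_j$. Put

$$q:=-\sum_{j=1}^Mz_j^n\,\ell_j\in\mathcal S,\qquad a:=z^n+q,\qquad\gamma:=\|a\|=\sqrt{1+\|q\|^2}.$$

Among the monic polynomials of degree $n$ that vanish at all nodes, $a$ has the least norm. It is the polynomial of the Kumaresan–Tufts method [7].

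For $u\in\mathbb C^n$, the *companion matrix* $C(u):=(z\,|\,z^2\,|\ldots|\,z^{n-1}\,|\,{-u})$ acts by

$$C(u)f=zf-f_{n-1}\,(z^n+u).\tag{2.1}$$

Since $C(q)f$ has the value $z_jf(z_j)$ at $z_j$, the *projected companion matrix* is

$$A:=P\,C(q)=\sum_{j=1}^Mz_j\,\ell_j\,v_j^*.\tag{2.2}$$

Hence $A$ maps into $\mathcal S$ and vanishes on $\mathcal S^\perp$. It has the eigenvalue $0$ with multiplicity $n-M$ and the simple eigenvalues $z_j$, with right eigenvectors $\ell_j$ and left eigenvectors $v_j$. As $v_j^*\ell_j=1$, the condition number of $z_j$ is

$$\kappa_j=\|\ell_j\|\,\|v_j\|.$$

The columns of $A$ are $-q$ and all columns of $P$ except the first one, $p$. Since $\|P\|_{\mathrm F}^2=M$, we get

$$\|A\|_{\mathrm F}^2=M+\|q\|^2-\|p\|^2.\tag{2.3}$$

Let $\beta:=\min_j|z_j|$, $\delta:=\min_j\delta_j$, and

$$\Gamma_n(t):=\Big(1+\frac{M+\|q\|^2-\|p\|^2-\mu}{(M-1)\,t^2}\Big)^{(M-1)/2},$$

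with $\Gamma_n:=1$ for $M=1$. The next proof is the classical Schur form argument for Smith's inequality [11], written out for $A$. We claim no novelty for it.

**Theorem 2.1** *For $n\ge M$ we have $\kappa_j\le\Gamma_n(\delta_j)$ $(j=1,\ldots,M)$ and*

$$\|V_n^\dagger\|^2\le\frac{M\,\Gamma_n(\delta)^2}{1+\beta^2+\ldots+\beta^{2(n-1)}}.\tag{2.4}$$

*Proof.* 1) For $M=1$ the vectors $\ell_1$ and $v_1$ are parallel, so $\kappa_1=1$. Let $M\ge2$ and, after renumbering, $j=1$. Let the columns of $X$ arise from $\ell_1,\ldots,\ell_M$ by Gram–Schmidt orthonormalization. Then $A=XTX^*$, where $T=(t_{ik})$ is upper triangular with diagonal $z_1,\ldots,z_M$. Thus the numbers $\tau_k:=\sum_{i<k}|t_{ik}|^2$ add up to $\|A\|_{\mathrm F}^2-\mu$.

The row vector $w:=v_1^*X$ satisfies $wT=z_1w$, that is, $(z_1-z_k)\,w_k=\sum_{i<k}w_it_{ik}$. The Cauchy–Schwarz inequality gives

$$\sum_{i\le k}|w_i|^2\le\Big(1+\frac{\tau_k}{\delta_1^2}\Big)\sum_{i<k}|w_i|^2\qquad(k=2,\ldots,M).$$

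We have $\|w\|=\|v_1\|$ and $w_1=1/\|\ell_1\|$. By the arithmetic–geometric mean inequality and (2.3),

$$\kappa_1^2=\frac{\|w\|^2}{|w_1|^2}\le\prod_{k=2}^M\Big(1+\frac{\tau_k}{\delta_1^2}\Big)\le\Gamma_n(\delta_1)^2.$$

2) Now (2.4) follows from $\|V_n^\dagger\|^2\le\sum_j\|\ell_j\|^2=\sum_j\kappa_j^2/\|v_j\|^2$ and $\|v_j\|^2\ge\sum_{k<n}\beta^{2k}$. ■

With $L$ in place of $n$, (2.4) contains both cases $\beta<1$ and $\beta=1$ of the Vandermonde bound in [9, Theorem 5.4].

## 3 The ESPRIT algorithm

From now on, $n=N-L>M$ and $L\ge M$. We introduce the $L\times(n+1)$ Hankel matrices

$$H:=\big(h(i+k)\big)_{i,k=0}^{L-1,\,n},\qquad\tilde H:=\big(\tilde h_{i+k}\big)_{i,k=0}^{L-1,\,n},\qquad E:=\tilde H-H.$$

If $G$ has $n+1$ columns, then $G_0$ omits the last column and $G_1$ omits the first. By (1.1),

$$H=V_L\,\mathrm{diag}(c_j)\,V_{n+1}^{\mathrm T},\qquad H_0=V_L\,\mathrm{diag}(c_j)\,V_n^{\mathrm T}.\tag{3.1}$$

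Both matrices have rank $M$, and $Hf=0$ holds exactly when $f$ vanishes at all nodes. Put $\sigma:=\sigma_M(H_0)=1/\|H_0^\dagger\|$ and $\sigma_+:=\sigma_M(H)$.

**Lemma 3.1** *We have $\sigma\le\sigma_+\le\gamma\sigma$. The number $\|V_L^\dagger\|^2/\rho$ is an upper bound for $1/\sigma$ if $L\le N/2$, and for $1/\sigma_+$ if $L\le\lceil N/2\rceil$.*

*Proof.* Since $Ha=0$, we have $H=H_0\,(I\,|\,{-q})$, and the last factor has norm $\gamma$. This gives $\sigma_+\le\gamma\sigma$. Appending a row or a column cannot decrease a singular value. Hence $\sigma\le\sigma_+$, and for $m\ge L$

$$\sigma_M\big(V_L\,\mathrm{diag}(c_j)\,V_m^{\mathrm T}\big)\ge\rho\,\sigma_M(V_L)\,\sigma_M(V_m)\ge\rho\,\sigma_M(V_L)^2.$$

Take $m=n$ and $m=n+1$. ■

**Algorithm 3.2** (ESPRIT, as in [9])

*Input:* the matrix $\tilde H$ and the order $M$.

1. Truncate the SVD of $\tilde H$ after $M$ terms to obtain $K=UDY$. Here $U$ has $M$ orthonormal columns, $Y$ has $M$ orthonormal rows, and $D$ is diagonal.
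2. Compute the eigenvalues of the $M\times M$ matrix $Y_1Y_0^\dagger$.

*Output:* these eigenvalues as approximate nodes.

If $\|E\|\le\sigma/4$, then $\sigma_M(\tilde H)\ge3\sigma/4$ and $\sigma_{M+1}(\tilde H)\le\sigma/4$ by (F1). So $M$ can also be found as a numerical rank, as is done in [9].

Let $\tilde h$ be the last column of $\tilde H$. The noisy counterparts of $P$, $q$ and $A$ are

$$\tilde P:=K_0^\dagger K_0,\qquad\tilde q:=-K_0^\dagger\tilde h,\qquad\tilde A:=\tilde P\,C(\tilde q).$$

Thus $\tilde P$ is the orthogonal projection onto the range of $K_0^*$. The vector $\tilde q$ lies in this range and is the minimum norm least squares solution of $K_0\tilde q=-\tilde h$. For exact data we recover $P$, $q$ and $A$.

**Lemma 3.3** *If $K_0$ has rank $M$, then*

$$(\tilde P\,|\,{-\tilde q})=K_0^\dagger\tilde H=Y_0^\dagger Y.\tag{3.2}$$

*In particular $\tilde A=Y_0^\dagger Y_1$, and the nonzero eigenvalues of $\tilde A$ are the nonzero nodes computed by Algorithm 3.2.*

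*Proof.* The rank condition gives $K_0^\dagger=Y_0^\dagger D^{-1}U^*$ and $\tilde P=Y_0^\dagger Y_0$. Since $U^*\tilde H=DY$, we obtain (3.2). Now delete the first column in (3.2) and apply (F3). ■

**Remark 3.4** For exact data, the columns of $X:=Y_0^*(Y_0Y_0^*)^{-1/2}$ form an orthonormal basis of $\mathcal S$. Theorem 5.2 of [9] is phrased for the matrix $F_M:=(Y_0Y_0^*)^{-1/2}\,Y_1X$, which equals $X^*AX$ by Lemma 3.3. By (2.2), $F_M$ has the simple eigenvalues $z_j$ with right and left eigenvectors $X^*\ell_j$ and $X^*v_j$. As $X^*$ is isometric on $\mathcal S$, their condition numbers are again $\kappa_j$. □

## 4 Perturbation of the signal space

We abbreviate

$$s:=\|P-\tilde P\|,\qquad d:=\|q-\tilde q\|.$$

To estimate both, we apply (3.2) to vectors annihilated by $H$. This way of removing the signal is familiar from Wedin's theorem [13] and also appears in [6, Lemma 2.3].

**Theorem 4.1** *If $\|E\|\le\sigma/4$, then $K_0$ has rank $M$ and*

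$$s\le\frac{\|E_0\|}{\sigma-2\|E\|}\le\frac2\sigma\,\|E_0\|,\qquad d\le\frac{4\gamma}{\sigma}\,\|E\|.\tag{4.1}$$

*Proof.* By (F1), $\|K-\tilde H\|\le\|H-\tilde H\|$, so $\|K_0-H_0\|\le2\|E\|$. Hence $\sigma_M(K_0)\ge\sigma-2\|E\|\ge\sigma/2$. In particular $K_0$ has rank $M$, and $\|K_0^\dagger\|=1/\sigma_M(K_0)$.

If $Hf=0$, then (3.2) gives $(\tilde P\,|\,{-\tilde q})f=K_0^\dagger Ef$. Taking first $f\in\mathcal S^\perp$ and then $f=a$, we find

$$\tilde P(I-P)=K_0^\dagger E_0(I-P),\qquad q-\tilde q=(P-\tilde P)\,q+K_0^\dagger Ea.$$

The first identity and (F2) yield the bound for $s$. The second yields $d\le s\,\|q\|+2\gamma\|E\|/\sigma\le4\gamma\|E\|/\sigma$. ■

The next result covers the reading of (1.4) with $\sigma_+$ and is not used afterwards. Its auxiliary polynomial is an elementary substitute for one that Halász used in the theory of power sums [4].

**Corollary 4.2** *If $n\ge M\lceil3M\ln(5M)\rceil$ and $\|E\|\le\sigma_+/12$, then $s\le2\,\|E_0\|/\sigma_+$.*

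*Proof.* It suffices to show $\gamma\le3/2$. Indeed, Lemma 3.1 then gives $\|E\|\le\sigma/8$ and $\sigma-2\|E\|\ge\sigma_+/2$, so (4.1) applies.

Let $m:=\lceil3M\ln(5M)\rceil$ and $r:=1-\frac1{3M}$, so that $r^m\le\frac1{5M}$. Consider the polynomial

$$\varphi(w):=\frac{1-w}{1-rw}\,\big(1-(rw)^m\big)$$

of degree $m$, with $\varphi(0)=1$ and $\varphi(1)=0$. For $|w|\le1$ we have $(1+r)\,|1-w|\le|1-rw|+|r-w|\le2\,|1-rw|$. Therefore

$$|\varphi(w)|^M\le\Big(1-\frac1{6M}\Big)^{-M}\Big(1+\frac1{5M}\Big)^M\le\frac65\,\mathrm e^{1/5}<\frac32.$$

Since $n\ge mM$, the function $b(z):=z^n\prod_j\varphi(z_j/z)$ is a monic polynomial of degree $n$. It vanishes at all nodes, and $|b|\le3/2$ on the unit circle. The minimality of $a$ and Parseval's identity give $\gamma\le\|b\|\le3/2$. ■

## 5 Error estimates for the nodes

The following lemma needs no smallness assumption. It holds for every orthogonal projection $\tilde P$ in $\mathbb C^n$ and every $\tilde q$ in its range, with $\tilde A=\tilde P\,C(\tilde q)$ and $s$, $d$ as above.

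**Lemma 5.1** *Let $\tilde Ay=\zeta y$ with $\zeta\ne0$ and $\|y\|=1$. Put $\lambda:=y_{n-1}$ and $g:=(I-\tilde P)(zy-\lambda z^n)$. Then $\|g\|<1$ and*

$$|z_j-\zeta|\,|y(z_j)|\le\|v_j\|\,\big(\|g\|\,s+|\lambda|\,d\big)\qquad(j=1,\ldots,M).\tag{5.1}$$

*Proof.* Let $\tilde a:=z^n+\tilde q$. By (2.1), the vector $C(\tilde q)\,y=zy-\lambda\tilde a$ has the component $\zeta y$ in the range of $\tilde P$ and the component $g$ orthogonal to it. Hence

$$(z-\zeta)\,y=\lambda\,\tilde a+g.\tag{5.2}$$

Since $a(z_j)=0$, $Pv_j=v_j$ and $\tilde Pg=0$, we have

$$\tilde a(z_j)=v_j^*(\tilde q-q),\qquad g(z_j)=v_j^*(P-\tilde P)\,g.$$

Putting $z=z_j$ in (5.2) proves (5.1).

Further, $g$ is orthogonal to $y$, $\tilde q$ and $z^n$. So (5.2) gives $1=\|zy\|^2=\|\zeta y+\lambda\tilde a\|^2+\|g\|^2$. Here $\zeta y+\lambda\tilde a\ne0$, because $\zeta\ne0$ and $\deg y<\deg\tilde a$. Thus $\|g\|<1$. ■

Both weights $\|g\|$ and $|\lambda|$ in (5.1) stay below $1$ as the noise vanishes. This is why no remainder term appears in the main theorem.

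**Theorem 5.2** *Let $L\ge M$ and $n=N-L>M$. There is a number $\varepsilon_0\in(0,\frac14]$, depending only on $n$ and the nodes, with the following property. If $\|E\|\le\varepsilon_0\sigma$, then the nodes computed by Algorithm 3.2 can be numbered so that*

$$|z_j-\tilde z_j|\le\kappa_j\,(s+d)\le\Gamma_n(\delta_j)\,(s+d)\qquad(j=1,\ldots,M).\tag{5.3}$$

*Each $\tilde z_j$ is a simple eigenvalue of $\tilde A$, and no other eigenvalue of $\tilde A$ lies within $\Gamma_n(\delta_j)(s+d)$ of $z_j$.*

*Proof.* 1) Let $(\tilde P,\tilde q)$ be any pair admitted in Lemma 5.1, and let $s+d\to0$. Then $\tilde A\to A$. Fix $r_0>0$ such that the closed disks of radius $r_0$ about $0,z_1,\ldots,z_M$ are disjoint. By (F3), the disk about $z_j$ eventually contains exactly one eigenvalue $\tilde z_j$ of $\tilde A$, counted with multiplicity, and $\tilde z_j\to z_j$.

Let $y$ be a unit eigenvector for $\tilde z_j$. Every limit point of $y$ is a unit eigenvector of $A$ for $z_j$, hence a unimodular multiple of $y^\circ:=\ell_j/\|\ell_j\|$. Consequently

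$$\frac{\|v_j\|}{|y(z_j)|}\,\max\{\|g\|,|\lambda|\}\;\longrightarrow\;\kappa_j\,\max\{\|g^\circ\|,|\lambda^\circ|\},\tag{5.4}$$

where $g^\circ$ and $\lambda^\circ$ are formed from $P$ and $y^\circ$.

2) Lemma 5.1, applied to $(P,q)$, gives $\|g^\circ\|<1$. Also $|\lambda^\circ|<1$. Otherwise the first $n-1\ge M$ entries of $y^\circ\in\mathcal S$ would vanish, which is impossible because $V_M$ is invertible. So the limit in (5.4) is less than $\kappa_j$.

By (5.1), there is therefore an $\eta>0$, depending only on $n$ and the nodes, such that $s+d\le\eta$ implies $|z_j-\tilde z_j|\le\kappa_j(s+d)$ for all $j$. The second inequality in (5.3) is Theorem 2.1. We obtain uniqueness by decreasing $\eta$ until $\Gamma_n(\delta_j)\,\eta\le r_0$ for all $j$.

3) Put $\varepsilon_0:=\min\{\frac14,\frac{\eta}{2+4\gamma}\}$. If $\|E\|\le\varepsilon_0\sigma$, then Theorem 4.1 shows that $K_0$ has rank $M$ and $s+d\le\eta$. By Lemma 3.3, the $M$ distinct nonzero numbers $\tilde z_j$ are the output of Algorithm 3.2. ■

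By Lemma 3.1, the hypothesis of Theorem 5.2 holds in particular if $\|E\|\le(\varepsilon_0/\gamma)\,\sigma_+$. Under this hypothesis, (4.1) and (5.3) combine to a bound in terms of the noise alone:

$$|z_j-\tilde z_j|\le(2+4\gamma)\,\kappa_j\,\frac{\|E\|}{\sigma}.$$

Here $\kappa_j\le\Gamma_n(\delta_j)$, and for $L\le N/2$ the factor $1/\sigma$ is bounded by Lemma 3.1 and (2.4).

## 6 Examples

The two examples explain points 2 and 3 of the introduction. In both, $M=1$ and $z_1=c_1=\rho=1$, so all entries of $H$ equal $1$.

**Example 6.1** We have $\sigma=\sqrt{Ln}$ and $\sigma_+=\sqrt{L(n+1)}$. Thus $\|H_0^\dagger\|=1/\sigma$ differs from $1/\sigma_+$. Moreover $\|V_L^\dagger\|^2=1/L$, so the bound for $1/\sigma$ in Lemma 3.1 fails for $L=n+1$. The restriction $L\le N/2$ there cannot be dropped. □

**Example 6.2** Let $e_{N-2}=t>0$, let $e_{N-1}\to\infty$, and let all other errors vanish. Then $\|E_0\|=t$. Up to a unimodular factor, the leading left singular vector of $\tilde H$ tends to the last coordinate vector. Hence $\tilde P$ tends to the projection onto the span of $(1,\ldots,1,1+t)^{\mathrm T}$, and

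$$s\longrightarrow\frac{t\,\sqrt{n-1}}{\sqrt{n\,\big(n-1+(1+t)^2\big)}}.$$

If $L(n-1)>4n$ and $t$ is small, this limit exceeds $2\|E_0\|/\sigma=2t/\sqrt{Ln}$. So (1.4) needs an assumption on the last sample, although that sample does not enter $E_0$. □
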